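# Brownian directed percolation on a tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let the lines of Brownian directed percolation branch along a $b$-ary tree, $b\ge2$, so that every ray carries a copy of the planar model. We prove that the last passage time to depth $n$ at time $n$ equals $2n\cosh\alpha-(\log n)/\sinh\alpha$ up to an error with exponential tails, uniformly in $n$. Here $\sinh2\alpha-2\alpha=\log b$, which means that the time constant is the point where the GUE upper tail rate function equals $\log b$. The proof turns the Burke property into a family of exact martingales. We also obtain a central limit theorem for the most congested route in the associated stationary tree of Brownian queues.

**AMS MSC:** 60K35, 60F10, 60J80.

## 1 Introduction and results

Let $B_1,B_2,\dots$ be independent two-sided standard Brownian motions, and write $B(s,t)=B(t)-B(s)$. The passage times of planar Brownian directed percolation are
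$$L_{k,n}(u,t)=\max_{u=s_{k-1}\le s_k\le\dots\le s_n=t}\ \sum_{j=k}^nB_j(s_{j-1},s_j),\qquad L_n(t)=L_{1,n}(0,t).$$
In this paper a path that leaves a line may choose among $b$ new lines. Fix an integer $b\ge2$ and let $\mathbb T_n=\{1,\dots,b\}^n$ be the $n$th generation of the $b$-ary tree. Attach an independent two-sided standard Brownian motion $B_v$ to every vertex. For $v\in\mathbb T_n$ with ancestors $v_1,\dots,v_n=v$, let $L_v(u,t)$ be the passage time $L_{1,n}(u,t)$ computed from $B_{v_1},\dots,B_{v_n}$. We study
$$M_n(t)=\max_{v\in\mathbb T_n}L_v(0,t).$$
By Brownian scaling, $M_n(t)$ has the law of $\sqrt{t/n}\,M_n(n)$.

The planar model goes back to work of Glynn and Whitt on queues in series [15]. By [4, 16], $L_n(1)$ is distributed as the largest eigenvalue of an $n\times n$ GUE matrix. Hence $L_n(n)$ is close to $2n$, with fluctuations of order $n^{1/3}$. Its upper tail is governed by
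$$J(r)=\int_2^{r\vee2}\sqrt{x^2-4}\,dx,\qquad J(2\cosh\alpha)=\sinh2\alpha-2\alpha .$$
Janjigian [19] derived this rate function from the Burke property. We will use two known estimates. Part (i) below is [19, Corollary 1.2]. Part (ii) follows from the uniform GUE asymptotics in [12]; see also [25] for fixed $r$.

**Theorem 1.1** ([19, 12]).

*(i) For all $n\ge1$ and $r\in\mathbb R$, $\mathbb P(L_n(n)\ge rn)\le e^{-nJ(r)}$.*

*(ii) For each compact $I\subset(2,\infty)$ there are $c,C>0$ such that, for all $n\ge1$ and $r\in I$,*
$$cn^{-1}e^{-nJ(r)}\le\mathbb P(L_n(n)\ge rn)\le Cn^{-1}e^{-nJ(r)}.$$

The tree has exponentially many rays, so some of them exhibit these large deviations. We ask whether $J$ determines the typical value of $M_n(n)$, and what becomes of the $n^{1/3}$ fluctuations. Our main result locates $M_n(n)$ up to an error of order one.

**Theorem 1.2.** *Let $\alpha>0$ solve $\sinh2\alpha-2\alpha=\log b$, and set*
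$$a_n=2n\cosh\alpha-\frac{\log n}{\sinh\alpha}.$$
*There is $C=C(b)$ such that for all $n\ge1$ and $y\ge1$,*
$$\mathbb P\big(M_n(n)\ge a_n+y\big)\le Cye^{-2y\sinh\alpha},\qquad \mathbb P\big(M_n(n)\le a_n-y\big)\le Ce^{-y}.$$
*Moreover, $|\mathbb EM_n(n)-a_n|\le C$ and $C^{-1}\le\operatorname{Var}M_n(n)\le C$.*

For the binary tree, $a_n\approx2.6275\,n-1.174\log n$.

For branching random walk, the linear term of the maximum is given by the Hammersley–Kingman–Biggins theorem (see [7]). The correction is $-\frac3{2\lambda}\log n$, where $\lambda$ is the critical exponential tilt. This was found by Bramson [10] for branching Brownian motion and extended to random walks in [1, 2, 18]. In our model $\lambda=2\sinh\alpha$ and the correction is $-\frac2\lambda\log n$. The additional $\frac1{2\lambda}$ is the price of prescribing the terminal time, as in first passage problems for multidimensional branching random walk [8, 9].

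Those theorems do not apply here. A vertex passes the entire function $L_v(0,\cdot)$ to its children, and optimal paths to different descendants use the common lines differently. One can embed a branching random walk by pinning the paths at regular intervals, but this loses an amount of order $n$.

For first passage percolation on products of a tree with another graph, Benjamini and Zeitouni [6] and Benjamini and Maillard [5] proved tightness results by the Dekking–Host argument, which does not identify the centering. Last passage percolation has also been used to bound the throughput of multicast trees [3] and to study exclusion processes on trees [14]. We are not aware of an earlier first or last passage model on the product of a tree and a line for which the time constant and the logarithmic correction are known explicitly. We do not prove that $M_n(n)-a_n$ converges in law.

### 1.1 The Burke property and the stationary tree of queues

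Our other input is the Brownian version of Burke's theorem, due to Harrison and Williams [17]. We state [22, Theorem 2] with time reversed.

**Theorem 1.3** ([17, 22]). *Let $B,W$ be independent standard Brownian motions and let $\mu>0$. Then*
$$\sup_{t\ge s}\{B(s,t)+W(t)-\mu t\}=q+W'(s)-\mu s,\qquad s\ge0,$$
*where $q$ is exponential with mean $1/\mu$ and $W'$ is a standard Brownian motion independent of $q$.*

The stationary queues of [19, 22] can also be placed on the tree, with each station sending a copy of its output to all of its children. Let $d_\emptyset=B_\emptyset$ at the root. For a vertex $v$ with parent $u$, put
$$q_v(t)=\sup_{s\le t}\{d_u(s,t)+B_v(s,t)-\mu(t-s)\},\qquad d_v(s,t)=d_u(s,t)+q_v(s)-q_v(t).$$
As recalled in [19, Section 1.1], the queue lengths along one ray at time $0$ are i.i.d. exponential with mean $1/\mu$, and their sum is
$$Q_v:=\sum_{k=1}^nq_{v_k}(0)=\sup_{s\ge0}\{B_\emptyset(-s,0)-\mu s+L_v(-s,0)\}.\tag{1.1}$$

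**Theorem 1.4.** *Fix $\mu>0$, and let $\alpha$ be as in Theorem 1.2. As $n\to\infty$,*
$$\frac{\mu\max_{v\in\mathbb T_n}Q_v-n\cosh^2\alpha}{\sqrt n\,\cosh\alpha}$$
*converges in law to a standard normal variable.*

Along each ray, $(Q_v)$ has the same law as a branching random walk with independent exponential steps. The two maxima nevertheless grow at different speeds. For $b=2$ these are about $1.726/\mu$ for the queues and $2.678/\mu$ for the branching random walk.

The proof of Theorem 1.2 follows Bramson's scheme of first and second moments with barriers. The main task is to do without a random walk along the ray. Lemma 2.1 supplies exact martingales in its place. It is a conditional form of the exponential moment identity behind [19, Lemma 2.3], and related identities appear in [13, 23]. Lemma 2.2 shows that, after a change of measure, the passage time profile is localized near its peak. The height and position of the peak then satisfy Wald's identity up to small errors, which is enough for sharp barrier estimates.

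## 2 Proof of Theorem 1.2

In Sections 2.1–2.3 we work on a single ray, with lines $B_1,B_2,\dots$ and $\mathcal F_k=\sigma(B_1,\dots,B_k)$. There $\alpha>0$ is arbitrary and
$$m=\cosh\alpha,\qquad\lambda=2\sinh\alpha,\qquad b=e^{J(2m)},$$
so $b$ need not be an integer. Note that $J'(2m)=\lambda<2m$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha$ and on parameters declared fixed, and they can be chosen uniformly for $\alpha$ in compact subsets of $(0,\infty)$.

For $k<n$ and $s\le t$, let
$$X_{k,n}(s,t)=L_{k+1,n}(s,t)-m(n-k)-m(t-s),$$
and set $X_{k,n}(s,t)=-\infty$ for $s>t$. A *profile* is an upper semicontinuous function $f:[0,\infty)\to[-\infty,\infty)$. Passing $f$ through a line $B$ produces
$$f^B(t)=\sup_{0\le s\le t}\{f(s)+B(s,t)-m(t-s)\}-m.$$
Let $X_0$ equal $0$ at $0$ and $-\infty$ elsewhere, and let $X_k=X_{k-1}^{B_k}=X_{0,k}(0,\cdot)$. Write $U_k=\max X_k$, let $\chi_k$ be the smallest maximizer, and put
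$$\xi_k=(U_k,\chi_k-k).$$

### 2.1 Martingales along a ray

Let $W$ be an auxiliary two-sided standard Brownian motion, with expectation $\mathbf E$. Put $\mathcal E_\theta(s)=e^{\theta W(s)-\theta^2|s|/2}$ and $I_j=[j,j+1)$. Define
$$\Phi_{\theta,\zeta}(f)=\mathbf E\sup_{s\ge0}e^{\theta f(s)+\zeta s}\mathcal E_\theta(s),\qquad Z_{\theta,\zeta}(f)=\sum_{j\ge0}\sup_{s\in I_j}e^{\theta f(s)+\zeta s}.$$

**Lemma 2.1.** *Suppose that $\theta>0$ and $\mu:=m+\theta/2-\zeta/\theta>\theta$. The following hold for every profile $f$.*

*(a) $\Phi_{\theta,\zeta}(f)\ge\sup_se^{\theta f(s)+\zeta s}$, and $cZ_{\theta,\zeta}(f)\le\Phi_{\theta,\zeta}(f)\le CZ_{\theta,\zeta}(f)$ with constants locally uniform in $\theta$.*

*(b) $\mathbb E\,\Phi_{\theta,\zeta}(f^B)=e^{\psi(\theta,\zeta)}\Phi_{\theta,\zeta}(f)$, where $\psi(\theta,\zeta)=\log\frac\mu{\mu-\theta}-\theta m$.*

*(c) For any $x\ge0$, replacing $\mathcal E_\theta(s)$ by $\mathcal E_\theta(s-x)$ does not change $\Phi_{\theta,\zeta}(f)$.*

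*Proof.* (a) The first bound holds because $\mathbf E\mathcal E_\theta(s)=1$. The upper bound holds because $\mathbf E\sup_{I_j}\mathcal E_\theta$ is finite and does not depend on $j\ge0$.

For the remaining bound, choose an integer $D$ with $\sum_{i\ne0}e^{-\theta^2(D|i|-1)/8}\le\frac12$. Take finitely many points $s_i$ in distinct cells $I_j$, with all $j$ in one residue class modulo $D$. Put $w_i=e^{\theta f(s_i)+\zeta s_i}$ and $p_i=w_i\mathcal E_\theta(s_i)$. Then
$$\max_ip_i\ge\sum_ip_i-\sum_{i\ne i'}\sqrt{p_ip_{i'}},\qquad\mathbf E\sqrt{p_ip_{i'}}\le\frac{w_i+w_{i'}}2e^{-\theta^2|s_i-s_{i'}|/8}.$$
Hence $\Phi_{\theta,\zeta}(f)\ge\frac12\sum_i w_i$. Optimizing over the points and the residue class gives $\Phi_{\theta,\zeta}\ge Z_{\theta,\zeta}/(2D)$.

(b) We have $\Phi_{\theta,\zeta}(f)=\mathbf E\exp(\theta\sup_s\{f(s)+ms+W(s)-\mu s\})$. Exchanging two suprema and applying Theorem 1.3 gives
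$$\sup_t\{f^B(t)+mt+W(t)-\mu t\}=q-m+\sup_s\{f(s)+ms+W'(s)-\mu s\}.$$
The claim follows from the independence of $q$ and $W'$.

(c) Use $\mathcal E_\theta(x)$ as a density. Under the new measure $W$ has drift $\theta$ on $[0,x]$. So $(\mathcal E_\theta(s)/\mathcal E_\theta(x))_{s\ge0}$ has the law that $(\mathcal E_\theta(s-x))_{s\ge0}$ has under the old measure. ∎

Part (c) is the stationarity of the Brown–Resnick process [11]. Direct computation gives
$$\psi(\lambda,0)=-\log b,\qquad\nabla\psi(\lambda,0)=(0,1),\qquad\psi(0+,0)=0,\qquad\partial_\theta^2\psi(\theta,0)>0\ \text{ on }(0,2m).\tag{2.1}$$
Abbreviate $\Phi=\Phi_{\lambda,0}$ and $Z=Z_{\lambda,0}$. Then $b^k\Phi(X_k)$ is a positive martingale with mean one. In particular,
$$\mathbb P(U_k\ge x)\le b^{-k}e^{-\lambda x}.\tag{2.2}$$
As in the spine method [20], let $\mathbb Q$ be the law with density $b^k\Phi(X_k)$ on $\mathcal F_k$ for every $k$.

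The next lemma localizes $X_k$ under $\mathbb Q$. It rests on the familiar principle that two disjoint paths of high weight are much less likely than one.

**Lemma 2.2.** *There is $\varepsilon\in(0,1]$ such that*
$$R_k:=\sup_{s\ge0}\{X_k(s)-U_k+\varepsilon|s-\chi_k|\}$$
*satisfies, for every $n\ge1$ and every stopping time $\tau\le\infty$,*
$$\mathbb E_{\mathbb Q}[e^{\varepsilon R_n};\tau\ge n]\le C\sum_{k=0}^{n-1}e^{-\varepsilon(n-k)}\,\mathbb Q(\tau>k).$$

*Proof.* Let $z_{k,j}=\sup_{I_j}e^{\lambda X_k}$. For a small $\zeta>0$ to be chosen, put
$$\Sigma=\sum_{j,j'}\sqrt{z_{n,j}z_{n,j'}}\,e^{\zeta|j-j'|}.$$
Take $t\in I_j$, $t'\in I_{j'}$ and maximizing paths for $X_n(t)$ and $X_n(t')$. Let $k+1$ be the last line on which they share a point. Both paths are optimal up to that point, so we may replace the initial part of one by that of the other. They then enter line $k+1$ at a common time, in some cell $I_i$, and are disjoint on lines $k+2,\dots,n$.

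Put $\varphi(u)=\sup_{s\in I_i}X_{k,k+1}(s,u)$ and
$$H_{k,i}(j,j')=\sup\{\varphi(u)+\varphi(u')+X(\gamma)+X(\gamma')\}.$$
The supremum is over $u,u'\ge i$ and disjoint paths $\gamma,\gamma'$ on lines $k+2,\dots,n$, running from $u$ to $I_j$ and from $u'$ to $I_{j'}$. Here $X(\gamma)$ is the weight of $\gamma$, centered as in $X_{k+1,n}$. If $k+1=n$, the paths are empty and $u\in I_j$, $u'\in I_{j'}$. We have shown that
$$\Sigma\le\sum_{k<n}\sum_iz_{k,i}Y_{k,i},\qquad Y_{k,i}=\sum_{j,j'}e^{\frac\lambda2H_{k,i}(j,j')+\zeta|j-j'|}.\tag{2.3}$$
The variable $Y_{k,i}$ is independent of $\mathcal F_k$ and its law does not depend on $i$. To bound its mean, take $i=0$.

Condition on $B_{k+1}$. Compare the Gaussian family $X(\gamma)+X(\gamma')$ with the family in which $\gamma'$ collects its weight from an independent copy of the environment. The means agree, and the variances agree because $\gamma$ and $\gamma'$ are disjoint. Covariances are sums of overlap lengths, so they are no larger in the second family. By Slepian's inequality [24], passing to the second family increases the supremum stochastically.

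Now drop the disjointness constraint and use $|j-j'|\le j+j'$. Lemma 2.1(a,b) gives
$$\mathbb E[Y_{k,0}\mid B_{k+1}]\le Ce^{2(n-k-1)\psi(\lambda/2,\zeta)}Z_{\lambda/2,\zeta}(\varphi)^2.$$
By Minkowski's inequality,
$$\|Z_{\lambda/2,\zeta}(\varphi)\|_2\le C\sum_{j\ge0}e^{\zeta j-\lambda(m-\lambda/2)j/2},$$
which is finite for small $\zeta$. Strict convexity in (2.1) gives $2\psi(\lambda/2,0)<-\log b$. So we can fix $\zeta>0$ such that $\mathbb EY_{k,i}\le Cb^{k-n}e^{-c(n-k)}$.

Let $V=\Sigma/Z(X_n)\ge1$. Since $\{\tau\ge n\}\subset\{\tau>k\}\in\mathcal F_k$ for $k<n$, (2.3) yields
$$\mathbb E_{\mathbb Q}[V;\tau\ge n]\le Cb^n\mathbb E[\Sigma;\tau\ge n]\le C\sum_{k<n}e^{-c(n-k)}\mathbb Q(\tau>k).$$

It remains to compare $R_n$ with $V$. We have
$$Z(X_n)^2\le e^{\lambda U_n}\Big(\sum_j\sqrt{z_{n,j}}\Big)^2\le e^{\lambda U_n}\Sigma,$$
so $\Sigma\le e^{\lambda U_n}V^2$. Keep only the term of $\Sigma$ whose cells contain $s$ and $\chi_n$. This gives
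$$\tfrac\lambda2(X_n(s)-U_n)+\zeta(|s-\chi_n|-1)\le2\log V.$$
Hence $e^{\varepsilon R_n}\le CV$ for small $\varepsilon$. ∎

Taking $\tau=\infty$ gives the first bound below. The second follows from Lemma 2.1(a) and the definition of $R_k$:
$$\sup_k\mathbb E_{\mathbb Q}e^{\varepsilon R_k}\le C,\qquad\Phi(X_k)\le C(1+R_k)e^{\lambda U_k}.\tag{2.4}$$

For small $\eta=(\eta_1,\eta_2)\in\mathbb R^2$, set
$$N_k^\eta=\frac{\Phi_{\lambda+\eta_1,\eta_2}(X_k)\,e^{-k\psi(\lambda+\eta_1,\eta_2)}}{b^k\Phi(X_k)},\qquad\kappa(\eta)=\psi(\lambda+\eta_1,\eta_2)-\psi(\lambda,0)-\eta_2.$$
Each $N^\eta$ is a positive $\mathbb Q$-martingale started at $1$. By (2.1), $|\kappa(\eta)|\le C|\eta|^2$ and $\kappa(\eta_1,0)\ge c\eta_1^2$. We also need
$$\omega(s)=\tfrac6\lambda\log(1+s),\qquad U_k^+=\sup_s\{X_k(s)+\omega(s)\}.$$
The function $\omega$ is increasing and subadditive.

**Lemma 2.3.** *There are constants $\eta_0,C_1>0$ and a random variable $\Omega\ge1$ with $\mathbb E_{\mathbb Q}e^{c\Omega}\le C$ such that the following holds $\mathbb Q$-a.s. Put $\Xi_k=\Omega+C_1\log(1+k)$. For all $k\ge1$ and $|\eta|\le\eta_0$,*
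$$|\log N_k^\eta-\eta\cdot\xi_k+k\kappa(\eta)|\le|\eta|\Xi_k,\qquad|\xi_k-\xi_{k-1}|\le\Xi_k,\qquad0\le U_k^+-U_k\le\Xi_k.$$

*Proof.* For $u\ge-\chi_k$ let $\phi(u)=X_k(\chi_k+u)-U_k$, so that $\phi(u)\le0\wedge(R_k-\varepsilon|u|)$. Write $\theta=\lambda+\eta_1$. By Lemma 2.1(c),
$$\Phi_{\theta,\eta_2}(X_k)=e^{\theta U_k+\eta_2\chi_k}\,\Gamma(\eta),\qquad\Gamma(\eta)=\mathbf E\sup_ue^{F_\eta(u)},$$
where $F_\eta(u)=\theta(\phi(u)+W(u))+\eta_2u-\theta^2|u|/2$. Since $F_\eta(0)=0$, we have $\Gamma\ge1$.

Also $|F_\eta-F_0|\le|\eta|Y$, where $Y(u)=|\phi(u)|+|W(u)|+C|u|$. Let $p=|\eta|/\eta_0$ and $\{\eta',\eta''\}=\{0,\eta\}$. Then
$$F_{\eta'}\le(1-p)F_{\eta''}+p(F_0+2\eta_0Y).$$
Hölder's inequality and $\Gamma\ge1$ give
$$\Gamma(\eta')\le\Gamma(\eta'')\Big(\mathbf E\sup_ue^{F_0(u)+2\eta_0Y(u)}\Big)^p.$$
Bound the last supremum by a sum over unit intervals. For small $\eta_0$, its mean is at most
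$$Ce^{\lambda R_k/2}\sum_{j\in\mathbb Z}e^{(C\eta_0-\lambda\varepsilon/2)|j|}\le Ce^{\lambda R_k/2}.$$
Therefore
$$|\log N_k^\eta-\eta\cdot\xi_k+k\kappa(\eta)|=|\log\Gamma(\eta)-\log\Gamma(0)|\le C|\eta|(1+R_k).\tag{2.5}$$

We have $\mathbb E_{\mathbb Q}[N_k^\eta/N_{k-1}^\eta]=1$. Together with (2.4), (2.5) and Cauchy–Schwarz, this gives $\mathbb E_{\mathbb Q}e^{\eta\cdot(\xi_k-\xi_{k-1})/2}\le C$ for all small $\eta$. So $D_k=1+R_k+|\xi_k-\xi_{k-1}|$ satisfies $\sup_k\mathbb E_{\mathbb Q}e^{cD_k}\le C$. Summing over $k$ shows that
$$\sup_k\{D_k-\tfrac2c\log(1+k)\}$$
also has a finite exponential moment. Finally,
$$U_k^+-U_k\le\omega(\chi_k)+R_k+\sup_{u\ge0}\{\omega(u)-\varepsilon u\},\qquad\chi_k\le k\max_{i\le k}D_i.$$
All three claims follow. ∎

### 2.2 Barrier estimates

We now apply optional stopping to $N^\eta$, in the spirit of Novikov's treatment of moving boundaries [21].

**Lemma 2.4.** *Let $S$ be one of $U$, $-U$, $-U^+$. For $y\ge1$, let $\tau=\inf\{k:S_k>y+\omega(k)\}$. For all $n\ge1$ and $k\ge0$,*
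$$\big\|\mathbb Q(\tau\ge n\mid\mathcal F_k)\big\|_{L^3(\mathbb Q)}\le\frac{Cy(1+k)^2}{\sqrt n},\qquad\|\log(1+\tau)\|_{L^3(\mathbb Q)}\le C\log(1+y).$$
*In particular, $\mathbb Q(\tau\ge n)\le Cy/\sqrt n$.*

*Proof.* In bounding the probabilities we may assume that $n$ is large and $y\le\sqrt n$. Let $\sigma=\tau\wedge n\ge1$. Take $\eta=(\pm n^{-1/2},0)$, with the plus sign exactly when $S=U$. By Lemma 2.3,
$$\pm U_\sigma\le S_{\sigma-1}+2\Xi_\sigma\le y+\omega(\sigma)+2\Xi_\sigma.$$
Hence $N_\sigma^\eta\le e^{Y/\sqrt n-c\sigma/n}$, where $Y=y+3\Omega+C\log(1+\sigma)$. It follows that
$$\frac{c\sigma}n\le e^{Y/\sqrt n}-N_\sigma^\eta\le1-N_\sigma^\eta+\frac C{\sqrt n}\big(y+\log(1+\sigma)+e^{c'\Omega}\big),\tag{2.6}$$
where $c'>0$ is fixed so that $e^{c'\Omega}\in L^3(\mathbb Q)$.

Take expectations and use $\sigma\le n$ on the right. This gives $\mathbb Q(\tau\ge n)\le Cyn^{-1/3}$ for every $n$, which implies the bound on $\log(1+\tau)$.

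Next, take conditional expectations given $\mathcal F_k$ in (2.6), and use $\sigma\le\tau$ on the right. The term $1-N^\eta_\sigma$ becomes
$$1-N_{\sigma\wedge k}^\eta\le-\log N_{\sigma\wedge k}^\eta\le Cn^{-1/2}(1+k)\Xi_k.$$
Taking $L^3$ norms completes the proof. ∎

**Lemma 2.5.** *For every $n\ge1$ and every stopping time $\sigma\le n$,*
$$\mathbb E_{\mathbb Q}|\xi_\sigma|^2\le C\big(\mathbb E_{\mathbb Q}\sigma+\sqrt n\,\mathbb E_{\mathbb Q}\Xi_\sigma\big).$$
*Consequently, $\mathbb Q(\max_{k\le n}(|\xi_k|+R_k)>K\sqrt n)\le C/K^2$ for all $K>0$.*

*Proof.* Since $|\xi_\sigma|\le n\Xi_n$, we may assume that $n$ is large. Let $\eta$ be $n^{-1/2}$ times a coordinate vector, and put $w=\exp(-\Xi_\sigma/\sqrt n-C\sigma/n)$. Lemma 2.3 gives
$$N_\sigma^\eta+N_\sigma^{-\eta}\ge2w\cosh(\eta\cdot\xi_\sigma)\ge w\big(2+(\eta\cdot\xi_\sigma)^2\big).$$
Taking expectations,
$$\mathbb E_{\mathbb Q}[w(\eta\cdot\xi_\sigma)^2]\le2\mathbb E_{\mathbb Q}[1-w]\le C\,\mathbb E_{\mathbb Q}[\Xi_\sigma/\sqrt n+\sigma/n].$$
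On $\{\Omega\le\sqrt n\}$ we have $w\ge c$. The complement contributes at most $n^2\mathbb E_{\mathbb Q}[\Xi_n^2;\Omega>\sqrt n]\le C$ to $\mathbb E_{\mathbb Q}|\xi_\sigma|^2$. This proves the first claim.

For the second, stop when $|\xi_k|$ first exceeds $K\sqrt n/2$, and use $\mathbb E_{\mathbb Q}\max_{k\le n}R_k^2\le Cn$. ∎

**Lemma 2.6.** *There are $y,K\ge1$ such that, for both signs and all large $n$, the event*
$$G_n^\pm=\big\{\pm U_k\le y-\omega(k)\text{ for all }k\le n,\quad\pm U_n\le-\sqrt n/K,\quad|\xi_n|\le K\sqrt n\big\}$$
*satisfies $b^n\,\mathbb E[e^{\lambda U_n};G_n^\pm]\ge c/\sqrt n$.*

*Proof.* Let $S=\pm U$, $\tau=\inf\{k:S_k>y-\omega(k)\}$ and $\sigma=\tau\wedge n$. This $\tau$ is at most the stopping time of Lemma 2.4. Lemmas 2.4 and 2.5 therefore give
$$\mathbb Q(\tau>k)\le\frac{Cy}{\sqrt{k+1}},\qquad\mathbb E_{\mathbb Q}[\Xi_\sigma+\omega(\sigma)]\le C\log(1+y),\qquad\mathbb E_{\mathbb Q}|\xi_\sigma|^2\le Cy\sqrt n.$$

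By Jensen's inequality, $\mathbb E_{\mathbb Q}\log N_\sigma^\eta\le0$. Take $\eta=(\pm h,0)$, divide by $h$ and let $h\downarrow0$. This gives $\mathbb E_{\mathbb Q}S_\sigma\le\mathbb E_{\mathbb Q}\Xi_\sigma$. On $\{\tau\le n\}$ we have $y-S_\sigma\le\omega(\sigma)$. Hence
$$\mathbb E_{\mathbb Q}[y-S_n;\tau>n]\ge y-C\log(1+y)\ge y/2,$$
once $y$ is fixed large enough.

Split the event $\{\tau>n\}$ according to whether $G_n^\pm$ holds or one of its last two conditions fails. The left side of the last display is then at most
$$y\,\mathbb Q(\tau>n)+K\sqrt n\,\mathbb Q(G_n^\pm)+\frac{\sqrt n}K\mathbb Q(\tau>n)+\frac{\mathbb E_{\mathbb Q}|\xi_\sigma|^2}{K\sqrt n}.$$
The first term tends to zero, and the last two are at most $Cy/K$. Fixing $K$ large, we obtain $\mathbb Q(G_n^\pm)\ge c/\sqrt n$.

Lemma 2.2 gives $\mathbb E_{\mathbb Q}[1+R_n;G_n^\pm]\le C/\sqrt n$. By (2.4) and Cauchy–Schwarz,
$$b^n\mathbb E[e^{\lambda U_n};G_n^\pm]\ge c\,\mathbb E_{\mathbb Q}\Big[\frac1{1+R_n};G_n^\pm\Big]\ge\frac{c\,\mathbb Q(G_n^\pm)^2}{\mathbb E_{\mathbb Q}[1+R_n;G_n^\pm]}\ge\frac c{\sqrt n}.\qquad∎$$

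### 2.3 Point-to-point estimates

Given $n$ and $t$, the environment *reversed from $(t,n)$* is
$$\bar B_j(u)=B_{n+1-j}(t)-B_{n+1-j}(t-u),\qquad1\le j\le n.$$
It has the law of $(B_1,\dots,B_n)$. A bar on a variable or event means that it is computed in this environment. Thus $\bar X_j(u)=X_{n-j,n}(t-u,t)$, and for $0\le j\le n$,
$$X_n(t)=\max_{0\le u\le t}\{X_{n-j}(t-u)+\bar X_j(u)\}.\tag{2.7}$$

**Lemma 2.7.** *Let $k,j\ge0$ and $\ell=n-k-j\ge1$. For all $t\ge0$, $x\in\mathbb R$ and $E\in\mathcal F_j$,*
$$\mathbb P\big(X_n(t)\ge x,\ \bar E\mid\mathcal F_k\big)\le C\ell^{-1}b^{k-n}e^{-\lambda x}\,\Phi(X_k)\,\mathbb Q(E).$$
*In particular, for $E'\in\mathcal F_k$,*
$$\mathbb P\big(X_n(t)\ge x,\ E',\ \bar E\big)\le C\ell^{-1}b^{-n}e^{-\lambda x}\,\mathbb Q(E')\,\mathbb Q(E).$$

*Proof.* We first show that
$$\mathbb P(X_\ell(t)\ge x)\le C\ell^{-1}b^{-\ell}e^{-\lambda x}.\tag{2.8}$$
By continuity we may take $t>0$. Define $r$ by $r\sqrt{\ell t}=x+m(\ell+t)$. By scaling, the probability equals $\mathbb P(L_\ell(\ell)\ge r\ell)$. Also $x\le\ell(r_+^2/(4m)-m)$, so
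$$e^{-\ell J(r)}\le b^{-\ell}e^{-\lambda x}e^{-\ell h(r)},\qquad h(r)=J(r)-J(2m)-\lambda\Big(\frac{r_+^2}{4m}-m\Big).$$
The function $h$ vanishes at $2m$ and is constant on $(-\infty,0]$. For $r>0$, the derivative $h'(r)=\sqrt{(r^2-4)_+}-r\tanh\alpha$ has the sign of $r-2m$. Now (2.8) follows from Theorem 1.1(ii) for $r$ near $2m$, and from Theorem 1.1(i) for all other $r$.

Next, (2.8) remains true for the maximum of $X_{0,\ell}(s,s')$ over $s\in[p,p+1]$ and $s'\in[p',p'+1]$. To see this, add one independent line at each end. Use them to extend a maximizing path so that it runs from time $p$ to time $p'+1$. With conditional probability at least $\frac12$, its centered weight drops by at most $4m$. Then apply (2.8) with $\ell+2$ lines.

Finally,
$$X_n(t)=\max_{s,u\ge0}\{X_k(s)+X_{k,n-j}(s,t-u)+\bar X_j(u)\}.$$
Condition on the first $k$ and the last $j$ lines, and take a union bound over the cells containing $s$ and $u$. The conditional probability of $\{X_n(t)\ge x\}$ is at most $C\ell^{-1}b^{-\ell}e^{-\lambda x}Z(X_k)Z(\bar X_j)$. Lemma 2.1(a) and the definition of $\mathbb Q$ finish the proof. ∎

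In the next lemma it is essential that $K_0$ does not depend on $\Lambda$.

**Lemma 2.8.** *There is $K_0$ with the following property. For every $\Lambda>0$ there are $c_\Lambda>0$ and $\ell_\Lambda$ such that, if $\ell\ge\ell_\Lambda$, $|t-\ell|\le\Lambda\sqrt\ell$ and $|x|\le\Lambda\sqrt\ell$, then*
$$\mathbb P\Big(X_\ell(t)\ge x,\ \min_{j\le\ell}U_j\ge(x\wedge0)-K_0\sqrt\ell\Big)\ge c_\Lambda\ell^{-1}b^{-\ell}e^{-\lambda x}.$$

*Proof.* Put $\nu=t/\ell$ and
$$m'=\frac{x+m(\ell+t)}{2\sqrt{\ell t}}=m+\frac x{2\ell}+O_\Lambda(\ell^{-1}).$$
Primes will denote objects built from the parameter $m'$ and the Brownian motions $\nu^{-1/2}B_j(\nu\,\cdot)$. For $\ell\ge\ell_\Lambda$, the parameter $m'$ lies in a fixed small neighborhood of $m$. The preceding lemmas therefore apply with a common $\varepsilon$ and with constants independent of $\Lambda$.

Expanding the definitions gives
$$X_j(\nu s)=\frac j\ell x+\sqrt\nu\,\big(X_j'(s)+(m'-\sqrt\nu\,m)(s-j)\big).$$
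In particular $\{X_\ell(t)\ge x\}=\{X_\ell'(\ell)\ge0\}$. For large $\ell$ we have $|m'-\sqrt\nu\,m|\le\varepsilon$ and $\nu\le4$, and so
$$U_j\ge(x\wedge0)+\sqrt\nu\,\sup_s\{X_j'(s)-\varepsilon|s-j|\}.\tag{2.9}$$

Let $D=\{\max_{j\le\lceil\ell/2\rceil}(|\xi_j'|+R_j')>K_1\sqrt\ell\}$, and let $\bar D$ be its reversal from $(\ell,\ell)$ in the primed environment. Theorem 1.1(ii) and Lemmas 2.5 and 2.7 give
$$\mathbb P\big(X_\ell'(\ell)\ge0,\ D^c,\ \bar D^c\big)\ge(c-CK_1^{-2})\,\ell^{-1}e^{-\ell J(2m')}.$$
Fix $K_1$, independently of $\Lambda$, so that the first factor is positive. Since $\ell J(2m')=\ell\log b+\lambda x+O_\Lambda(1)$, this probability has the required size.

We claim that on this event the supremum in (2.9) is at least $-2K_1\sqrt\ell$. For $j\le\ell/2$, take $s=\chi_j'$. For $j>\ell/2$, put $i=\ell-j$ and use (2.7) to choose $s$ with $X_j'(s)+\bar X_i'(\ell-s)\ge0$. Then
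$$X_j'(s)\ge-\bar U_i'-\bar R_i'+\varepsilon|\ell-s-\bar\chi_i'|\ge-2|\bar\xi_i'|-\bar R_i'+\varepsilon|s-j|.$$
This proves the claim, and the lemma holds with $K_0=4K_1$. ∎

### 2.4 The upper bound

We return to the tree, with $\alpha$ as in Theorem 1.2. Write $X_v$ and $U_v$ for the profile and its maximum at the end of the ray to $v$. Put $\delta_n=\frac2\lambda\log n$, so that
$$M_n(n)-a_n=\max_{v\in\mathbb T_n}X_v(n)+\delta_n.$$
By Lemma 2.1, $\sum_{v\in\mathbb T_k}\Phi(X_v)$ is a martingale with mean one that dominates $\max_{v\in\mathbb T_k}e^{\lambda U_v}$. Doob's inequality gives
$$\mathbb P(U_v\ge y\text{ for some vertex }v)\le e^{-\lambda y}.\tag{2.10}$$
This proves the upper tail bound for bounded $n$, so assume that $n$ is large.

Let $x=y-\delta_n$. Suppose that $U_v\le y$ for all vertices, and that $X_n(n)\ge x$ along some ray. Let $k$ be the first level on that ray at which
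$$X_k(s)\ge x+\omega(n-k)+\omega(n-s)\quad\text{for some }s\in[0,n].$$
Put $j=n-k$, $i=\lfloor n-s\rfloor$ and $t=n-i$. Since $X_k(s)\le y$, we have $\omega(j)+\omega(i)\le\delta_n$, and hence $i,j\le n^{1/3}$. The ray up to level $k$ belongs to the event $E_{j,i}\in\mathcal F_k$ defined by three conditions:

1. $U_l\le y$ for all $l\le k$;
2. $X_l(s')<x+\omega(n-l)+\omega(n-s')$ for all $l<k$ and $s'\in[0,n]$;
3. $\max_{[t-1,t]}X_k\ge x+\omega(j)+\omega(i)$.

Therefore
$$\mathbb P(M_n(n)\ge a_n+y)\le e^{-\lambda y}+\sum_{0\le i,j\le n^{1/3}}b^{n-j}\,\mathbb P(E_{j,i}).\tag{2.11}$$

We estimate $\mathbb P(E_{j,i})$ on a single ray. Given $E_{j,i}$, with probability at least $\frac12$ the next line yields
$$X_{k+1}(t)\ge x':=x+\omega(j)+\omega(i)-2m.$$
Assume this, and reverse the environment from $(t,k+1)$. For $2\le l\le k+1$, (2.7) and condition 2 provide $u\in[0,t]$ such that
$$\bar X_l(u)\ge x'-x-\omega(j+l-1)-\omega(i+u)\ge-2m-\omega(l)-\omega(u).$$
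Thus $-\bar U_l^+\le2m+\omega(l)$. This also holds for $l=0,1$, because $\bar X_l(0)=-ml$.

Apply Lemma 2.7 with two outer blocks of $\lfloor n/3\rfloor$ lines. Use Lemma 2.4 for $U$ in the first block and for $-U^+$ in the reversed last block. We obtain
$$b^k\,\mathbb P(E_{j,i})\le\frac Cn\,e^{-\lambda x'}\cdot\frac y{\sqrt n}\cdot\frac1{\sqrt n}\le\frac{Cye^{-\lambda y}}{(1+j)^6(1+i)^6}.$$
Substituting into (2.11) proves the first bound of Theorem 1.2.

### 2.5 The lower bound

**Proposition 2.9.** *For all large $n$, $\mathbb P(M_n(n)\ge a_n)\ge c$.*

*Proof.* Fix $y,K$ from Lemma 2.6 and $K_0$ from Lemma 2.8. Let $n_1=\lfloor(1-\rho)n/2\rfloor$ and $\ell=n-2n_1$. Here $\rho>0$ is fixed so small that, for large $n$,
$$\sqrt{n_1}/K-K_0\sqrt\ell-\delta_n\ge\omega(n).\tag{2.12}$$
On a ray of length $n$, with reversal from $(n,n)$, define
$$A=\{X_n(n)\ge-\delta_n\}\cap\{U_k\le y-\omega(k)\text{ for }k\le n_1\}\cap\{\bar U_j\ge\omega(j)-y\text{ for }j\le n-n_1\}.$$
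Let $A_v$ be this event on the ray to $v$, and let $\mathcal N=\sum_{v\in\mathbb T_n}1_{A_v}$. It suffices to show that $\mathbb P(\mathcal N>0)\ge c$.

*First moment.* Condition on the first $n_1$ and the last $n_1$ lines, and suppose that $G_{n_1}^+\cap\bar G_{n_1}^-$ holds. Put
$$t=n-\bar\chi_{n_1}-\chi_{n_1},\qquad x=-\delta_n-U_{n_1}-\bar U_{n_1}.$$
Both $|t-\ell|$ and $|x|$ are at most $\Lambda\sqrt\ell$ for a fixed $\Lambda$. Apply Lemma 2.8 to the $\ell$ middle lines, read backward from time $n-\bar\chi_{n_1}$.

On the event of that lemma, concatenating paths gives $X_n(n)\ge U_{n_1}+x+\bar U_{n_1}=-\delta_n$. For $j\le\ell$ it also gives
$$\bar U_{n_1+j}\ge\bar U_{n_1}+(x\wedge0)-K_0\sqrt\ell=\min\{\bar U_{n_1},-U_{n_1}-\delta_n\}-K_0\sqrt\ell\ge\omega(n),$$
by (2.12). So $A$ holds. Since $e^{\lambda\delta_n}=n^2$, Lemma 2.6 yields
$$\mathbb P(A)\ge c\,\ell^{-1}b^{-\ell}n^2\,\mathbb E[e^{\lambda U_{n_1}};G_{n_1}^+]\,\mathbb E[e^{\lambda U_{n_1}};G_{n_1}^-]\ge cb^{-n}.$$
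Hence $\mathbb E\mathcal N\ge c$.

*Second moment.* At most $b^{2n-k}$ ordered pairs $(v,w)$ have their last common ancestor at depth $k$.

Suppose first that $k\ge n_1$, and put $j=n-k$. The event $A_w$ requires $\bar U_j\ge\omega(j)-y$. This condition involves only the last $j$ lines of the ray to $w$, so it is independent of $A_v$. By (2.2),
$$\mathbb P(A_v\cap A_w)\le C\,\mathbb P(A)\,b^{-j}(1+j)^{-6}.$$
These pairs contribute at most $C\,\mathbb E\mathcal N$ to $\mathbb E\mathcal N^2$.

Now suppose that $k<n_1$. Let $\tau$ be the stopping time of Lemma 2.4 for $S=U$, and put $h_k=\sqrt n\,\mathbb Q(\tau>n_1\mid\mathcal F_k)$. Apply Lemma 2.7 conditionally on $\mathcal F_{n_1}$, with Lemma 2.4 for $-U$ in the reversed last $n_1$ lines. Then take the conditional expectation given $\mathcal F_k$. The result is
$$\mathbb P(A\mid\mathcal F_k)\le Cb^{k-n}\,\Phi(X_k)\,h_k\,1\{U_k\le y-\omega(k)\}.$$
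We have $\mathbb P(A_v\cap A_w)=\mathbb E[\mathbb P(A\mid\mathcal F_k)^2]$. By (2.4), Hölder's inequality and Lemma 2.4,
$$\begin{aligned}b^{2n-k}\,\mathbb P(A_v\cap A_w)&\le C\,\mathbb E_{\mathbb Q}[\Phi(X_k)h_k^2;\,U_k\le y-\omega(k)]\\&\le C(1+k)^{-6}\,\|1+R_k\|_{L^3(\mathbb Q)}\,\|h_k\|_{L^3(\mathbb Q)}^2\le C(1+k)^{-2}.\end{aligned}$$
Altogether $\mathbb E\mathcal N^2\le C(1+\mathbb E\mathcal N)$. Therefore $\mathbb P(\mathcal N>0)\ge(\mathbb E\mathcal N)^2/\mathbb E\mathcal N^2\ge c$. ∎

*Completion of the proof of Theorem 1.2.* A path may cross the first $k$ generations at time $0$. So $M_n(n)$ dominates the maximum of $b^k$ independent copies of $M_{n-k}(n)$. For large $n$ and $k\le n/2$ we have $a_{n-k}\ge\max\{0,a_n-2mk\}$. Proposition 2.9 and scaling give
$$\mathbb P(M_n(n)<a_n-2mk)\le(1-c)^{b^k}.$$
For $y\le8mn$, take $k=\lfloor y/(16m)\rfloor$ to obtain the bound $Ce^{-y}$.

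For $y>8mn$, use a path that spends all its time on one line. This gives
$$\mathbb P(M_n(n)\le a_n-y)\le\mathbb P(B_1(n)\le-y/2)\le e^{-y^2/(8n)}\le e^{-y}.$$
The last estimate holds for every $n$, so enlarging $C$ covers small $n$ as well.

The two tail bounds imply the bound on the mean and the upper bound on the variance. For the lower bound on the variance, follow one line of the first generation during $[0,1]$. This shows that $M_n(n)$ dominates the sum of a standard normal variable and an independent copy of $M_{n-1}(n-1)$. By Proposition 2.9, $\mathbb P(M_n(n)\ge\mathbb EM_n(n)+1)\ge c$ for large $n$. For each of the remaining $n$, the variable $M_n(n)$ is unbounded above and so has positive variance. ∎

## 3 Proof of Theorem 1.4

By (1.1) and Brownian scaling, the law of $(\mu Q_v)_{v\in\mathbb T_n}$ does not depend on $\mu$. We may therefore take $\mu=m=\cosh\alpha$. Since $B_\emptyset(-n,0)$ is normal with variance $n$, it suffices to prove that
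$$\max_{v\in\mathbb T_n}Q_v=mn+B_\emptyset(-n,0)+O_{\mathbb P}(n^{1/3}).\tag{3.1}$$
The lower bound follows by taking $s=n$ in (1.1) and applying Theorem 1.2.

For the upper bound, define for $\nu>0$
$$Y(\nu)=\max_{v\in\mathbb T_n}\sup_{s\ge0}\{L_v(-s,0)-\nu ms\}.$$
By reversal and scaling, the supremum on each ray has the law of $(mn+U_n)/\nu$. A union bound and (2.2) give
$$\mathbb P\big(Y(\nu)\ge(mn+y)/\nu\big)\le e^{-\lambda y}.$$
Let $h=n^{-1/3}$ and $y=n^{1/3}$. Use $\nu=1-h$ for $s\ge n$ and $\nu=1+h$ for $s\le n$. With probability tending to one, for all $v\in\mathbb T_n$ and $s\ge0$,
$$L_v(-s,0)-ms\le mn+Cn^{1/3}-mh|s-n|.$$
On this event, (1.1) gives
$$\max_vQ_v\le mn+B_\emptyset(-n,0)+Cn^{1/3}+\sup_{s\ge0}\{B_\emptyset(-n)-B_\emptyset(-s)-mh|s-n|\}.$$
The last supremum is at most the larger of two exponential variables with mean $1/(2mh)$, so it is $O_{\mathbb P}(n^{1/3})$. This proves (3.1). ∎
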